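\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\LB}{L_B}
\newcommand{\LN}{L^{\natural}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On a One-packet Proof of Monotonicity in Cross-layer Adaptive $m$-QAM Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a transmitter that serves a finite queue over a Markov fading channel and pays for both power and queue overflow. Ding, Sadeghi and Kennedy proved that adding a packet to the queue raises the optimal number of transmitted packets by zero or one. Their proof carries $\LN$-convexity through the iterations of dynamic programming (DP). We give a short proof that needs no convexity or monotonicity of the value function and no value iteration. We run two optimally controlled queues from adjacent states and move one packet from the longer to the shorter. Their total cost does not increase if their actions are corrected in at most one epoch, and both halves of the theorem can then be read off from the first actions. We also obtain the companion theorem on monotonicity in the channel state, without its stochastic dominance assumption.
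\end{abstract}

\begin{IEEEkeywords}
coupling, cross-layer adaptive modulation, interchange argument, Markov decision process, monotonic policy.
\end{IEEEkeywords}

\section{Introduction}

In the system of Fig.~\ref{fig:system}, randomly arriving packets wait in a finite queue for an $m$-quadrature amplitude modulation ($m$-QAM) transmitter. By choosing the constellation size, a scheduler decides how many packets leave in each epoch. Sending many packets at once takes much power, while holding them risks overflow. The scheduler has to balance the two costs over time.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[box/.style={draw,minimum height=7mm,inner xsep=3mm}]
\node (f) at (0,0) {arrivals};
\node[box] (q) at (2.6,0) {finite queue};
\node[box] (m) at (6.5,0) {$m$-QAM transmitter};
\node (h) at (10.6,0) {fading channel};
\node[box] (s) at (6.5,1.2) {scheduler};
\node (l) at (2.6,1.2) {lost packets};
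\draw[->] (f)--(q); \draw[->] (q)--(m); \draw[->] (m)--(h);
\draw[->] (q)--(l); \draw[->,dashed] (s)--(m);
\end{tikzpicture}
\caption{The transmission system. The scheduler sees the queue state and the channel state.}
\label{fig:system}
\end{figure}

This problem is formulated as a Markov decision process (MDP) in \cite{Hoang2008}. In \cite[Theorem~III.7]{Ding2015}, Ding, Sadeghi and Kennedy prove that, for all values of the system parameters, the optimal policy is nondecreasing in the queue state with increments of at most one. Dynamic programming (DP) therefore needs to compare only two actions per state. Monotonic policies for related systems are derived in, e.g., \cite{Djonin2007,Fu2010,Chen2016}. In particular, \cite[Theorem~2]{Chen2016} gives the same zero-or-one property for a model with delay costs and without fading or overflow, by an elementary induction on convexity.

However, these proofs reach the policy through the shape of the value function, and overflow makes that shape harder to control. The proof in \cite{Ding2015} uses three properties of each value iterate: it is nondecreasing, it is convex, and its increments do not exceed the price of a lost packet. The last property is what keeps convexity from failing at a full queue, in a five-case calculation \cite[Appendix~D]{Ding2015}. Results on submodular and $\LN$-convex functions \cite{Topkis1978,Zipkin2008} then carry convexity through the minimization and compare the minimizers. One can replace these results by direct calculations, but the induction on the value function remains.

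On the other hand, coupling and interchange arguments are well established in the control of queues; see the survey \cite{Liu1995}. In \cite{Hajek1984}, coupling is combined with policy iteration to obtain a threshold policy when the value function is not convex. In \cite{Karatzas1984}, the costs from nearby initial states are compared by switching paths at a random time. The closest precedent for our construction is in dynamic pricing \cite{Zhao2000}, where concavity of the value function is proved by letting two systems imitate two optimally controlled ones until a stopping time. We borrow the idea of imitation up to a stopping time from these works.

The purpose of this paper is to use that idea for a simpler proof of the theorem in \cite{Ding2015}. We have not found this argument elsewhere for the system in Fig.~\ref{fig:system}. It differs from the proof in \cite{Ding2015} in three respects. Firstly, it compares optimal actions directly, so no property has to be propagated through DP. Secondly, one construction gives both the monotonicity and the bound on the increments. Thirdly, overflow is handled by two evident facts: the longest queue overflows first, and a packet can be lost only once. The only result that we quote is the Bellman equation of a finite discounted MDP.

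\subsection{Main Results}

\begin{itemize}
\item We reprove \cite[Theorem~III.7]{Ding2015}, with no restriction on the system parameters, by moving a single packet between two queues (Theorem~\ref{theo:queue}).
\item We deduce \cite[Theorem~III.10]{Ding2015}, on monotonicity in both queue and channel states, and show that its assumption on the channel transition probabilities can be dropped (Theorem~\ref{theo:channel}).
\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec:model} recalls the model and its optimality equation. Section~\ref{sec:mono} proves the two theorems and gives two small examples. Section~\ref{sec:conclusion} concludes the paper.

\section{System and MDP Formulation}
\label{sec:model}

The model is that of \cite{Hoang2008,Ding2015}. Decisions are made in epochs $t=0,1,2,\dotsc$, and we write $[z]^+=\max\{z,0\}$.

\subsection{Assumptions}

\begin{assumption}
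The queue has room for $\LB$ packets. The numbers $f^{(t)}\in\{0,\dotsc,\LB\}$ of arriving packets are i.i.d.
\end{assumption}

\begin{assumption}
The channel state $h^{(t)}\in\{1,\dotsc,K\}$ is a Markov chain that is independent of the arrivals. State $h$ has signal-to-noise ratio level $\Gamma_h$, where $\Gamma_1<\dotsb<\Gamma_K$.
\end{assumption}

\begin{assumption}
In epoch $t$, the scheduler first sees the state $\x^{(t)}=(b^{(t)},h^{(t)})$, where $b^{(t)}\in\{0,\dotsc,\LB\}$ is the queue occupancy. It then picks an action $a^{(t)}\in\A=\{0,\dotsc,A_m\}$, the number of packets to send. The arrivals come last.
\end{assumption}

\subsection{Markov Decision Process Modelling}

The occupancy after the transmission, the number of lost packets and the next queue state are
\begin{equation}
y^{(t)}=[b^{(t)}-a^{(t)}]^+,\qquad
\ell^{(t)}=[y^{(t)}+f^{(t)}-\LB]^+,\qquad
b^{(t+1)}=\min\{y^{(t)}+f^{(t)},\LB\}.
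\end{equation}
Each lost packet costs $w>0$. Under a bit error rate constraint $\bar P_e\le0.2$, the power cost is\footnote{If $\Gamma_1=0$, we read \eqref{eq:power} as forbidding transmission in channel state $1$. The proofs are unaffected, since they never raise an action above one that is already in use in the same channel state.}
\begin{equation}\label{eq:power}
c_{tr}(h,a)=-\frac{\ln(5\bar P_e)}{1.5\,\Gamma_h}\,(2^a-1).
\end{equation}
It is nondecreasing and convex in $a$. Convexity gives
\begin{equation}\label{eq:convex}
c_{tr}(h,a_1+1)+c_{tr}(h,a_2-1)\le c_{tr}(h,a_1)+c_{tr}(h,a_2)
\qquad\text{if } a_1<a_2 .
\end{equation}
The immediate cost of action $a$ in state $\x=(b,h)$ is
\[
c(\x,a)=c_{tr}(h,a)+w\,\E_f\Big[\big[[b-a]^++f-\LB\big]^+\Big].
\]

\subsection{Objective}

Fix an initial state. A \emph{schedule} chooses each $a^{(t)}\in\A$ as a function of $h^{(0)},\dotsc,h^{(t)}$ and $f^{(0)},\dotsc,f^{(t-1)}$. With discount factor $\beta\in[0,1)$, its cost on a sample path is
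\begin{equation}\label{eq:cost}
C=\sum_{t\ge0}\beta^t\Big(c_{tr}(h^{(t)},a^{(t)})+w\,\ell^{(t)}\Big).
\end{equation}
The scheduler minimizes $\E[C]=\E\big[\sum_{t\ge0}\beta^t c(\x^{(t)},a^{(t)})\big]$.

\subsection{Dynamic Programming}

The minimum expected cost $V$ satisfies the Bellman equation \cite[Chapter~6]{Puterman1994}
\begin{equation}\label{eq:bellman}
V(\x)=\min_{a\in\A}Q(\x,a),\qquad
Q(\x,a)=c(\x,a)+\beta\,\E[V(\x')\mid\x,a],
\end{equation}
where $\x'$ is the next state. An action is \emph{optimal} in $\x$ if it attains this minimum. The optimal policy $\theta^*(\x)$ selects the smallest optimal action.\footnote{Ties are not discussed in \cite{Ding2015}. Section~\ref{sec:examples} shows that the theorem needs some consistent rule for them.} An action $a>b$ has the same effect on the queue as the action $b$ and uses no less power, so $\theta^*(b,h)\le b$.

As in any discounted MDP (see the Appendix), a schedule that starts in $\x$ with action $a$ has
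\begin{equation}\label{eq:verify}
\E[C]\ge Q(\x,a),\quad\text{with equality if it follows $\theta^*$ from epoch $1$ on.}
\end{equation}

\section{Monotonic Optimal Transmission Policy}
\label{sec:mono}

All queues that are compared in this section see the same arrivals and the same channel states. We begin by recording that a surplus packet is lost at most once.

\begin{lemma}\label{lemma:surplus}
If two queues have $\tilde y^{(s)}=y^{(s)}+1$ and take the same actions after epoch $s$, then $\sum_{t\ge s}\beta^t(\tilde\ell^{(t)}-\ell^{(t)})\le\beta^s$.
\end{lemma}

\begin{IEEEproof}
The queues differ by one packet, and neither loses any, until a transmission leaves both empty or an arrival leaves both full. From then on they coincide. Their losses can differ only at that one arrival, and only by one packet.
\end{IEEEproof}

\subsection{Nondecreasing Optimal Policy in Queue State}

Moving a packet from a queue of length $b+1$ to a queue of length $b$ only exchanges their initial states. It therefore leaves the sum of their minimum costs unchanged. The next proposition is based on this observation.

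\begin{proposition}\label{prop:exchange}
Let $b<\LB$, and let $a_1\le b$ and $a_2$ be optimal actions in $(b,h)$ and $(b+1,h)$, respectively. There is a $\delta\in\{0,1\}$ such that $a_1+\delta$ is optimal in $(b+1,h)$ and $a_2-\delta$ is optimal in $(b,h)$.
\end{proposition}

\begin{IEEEproof}
Start queue~1 in $(b,h)$ with action $a_1$ and queue~2 in $(b+1,h)$ with action $a_2$, and let both follow $\theta^*$ afterwards. Note that $a_1^{(t)}\le b_1^{(t)}$ for all $t$. Let $\tau\le\infty$ be the first epoch in which queue~2 sends more than queue~1 or overflows:
\[
\tau=\inf\big\{t\ge0\colon a_2^{(t)}>a_1^{(t)}\ \text{ or }\ \ell_2^{(t)}>0\big\}.
\]
Put $\delta^{(t)}=1$ if $t=\tau$ and $a_2^{(t)}>a_1^{(t)}$, and $\delta^{(t)}=0$ otherwise. Now make a second run, marked by tildes, in which one packet has been moved from queue~2 to queue~1:
\[
\tilde b_1^{(0)}=b+1,\quad \tilde a_1^{(t)}=a_1^{(t)}+\delta^{(t)};
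\qquad\qquad
\tilde b_2^{(0)}=b,\quad \tilde a_2^{(t)}=a_2^{(t)}-\delta^{(t)}.
\]
These are schedules, because the new actions lie between $a_1^{(t)}$ and $a_2^{(t)}$, and $\delta^{(t)}$ is known before the arrivals of epoch $t$. We claim that on every sample path
\begin{equation}\label{eq:path}
\tilde C_1+\tilde C_2\le C_1+C_2 .
\end{equation}

The total power cost does not increase, by \eqref{eq:convex}. To compare the losses, observe that the four queue lengths initially satisfy
\begin{equation}\label{eq:order}
b_1<b_2,\qquad \tilde b_1=b_1+1,\qquad \tilde b_2=b_2-1,
\end{equation}
so that $b_1$ is the least and $b_2$ the greatest of them. A transmission with $a_2^{(t)}\le a_1^{(t)}$ preserves \eqref{eq:order}, since no action then exceeds $b_1$. An arrival with $\ell_2^{(t)}=0$ also preserves \eqref{eq:order}, since none of the four queues then overflows. Hence no packet is lost before epoch $\tau$, which settles the case $\tau=\infty$. If $\tau<\infty$, then \eqref{eq:order} holds at the beginning of epoch $\tau$, and there are two possibilities.
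\begin{itemize}
\item If $\delta^{(\tau)}=1$, then $\tilde y_1^{(\tau)}=y_1^{(\tau)}$ and $\tilde y_2^{(\tau)}=y_2^{(\tau)}$. The two runs coincide from this point on and have the same losses.
\item If $\delta^{(\tau)}=0$, then $\tilde y_1^{(\tau)}=y_1^{(\tau)}+1$, $\tilde y_2^{(\tau)}=y_2^{(\tau)}-1$ and $\ell_2^{(\tau)}>0$. In the second run, queue~2 loses one packet fewer in epoch $\tau$. It ends this epoch full in both runs and behaves identically afterwards, so it saves $w\beta^\tau$. By Lemma~\ref{lemma:surplus}, queue~1 pays at most $w\beta^\tau$ more.
\end{itemize}
This proves \eqref{eq:path}. Let $\delta=\delta^{(0)}$, which is determined by $a_1$ and $a_2$. Taking expectations in \eqref{eq:path} and using \eqref{eq:verify}, we get
\[
Q(b+1,h,a_1+\delta)+Q(b,h,a_2-\delta)\le V(b+1,h)+V(b,h).
\]
Each term on the left is at least the corresponding term on the right, so both actions are optimal.
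\end{IEEEproof}

\begin{theorem}\label{theo:queue}
For all $b<\LB$ and all $h$,
\[
\theta^*(b,h)\le\theta^*(b+1,h)\le\theta^*(b,h)+1 .
\]
\end{theorem}

\begin{IEEEproof}
Apply Proposition~\ref{prop:exchange} to $a_1=\theta^*(b,h)$ and $a_2=\theta^*(b+1,h)$. These are the smallest optimal actions, so $a_2\le a_1+\delta$ and $a_1\le a_2-\delta$. Therefore $a_2-a_1=\delta\in\{0,1\}$.
\end{IEEEproof}

\begin{remark}
The proof puts no condition on $w$, $\beta$, the arrival distribution or the channel transition probabilities. It applies to every power cost that is nondecreasing and convex in $a$.
\end{remark}

\begin{remark}
In \cite{Ding2015}, the policy is computed after $N$ steps of value iteration. If the iteration starts from zero, the result is the first decision rule of the problem with epochs $0,\dotsc,N$. Theorem~\ref{theo:queue} holds for this rule too, for every $N$. In the proof, let the two queues take the smallest optimal actions of that problem, and stop all sums at $t=N$.
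\end{remark}

\subsection{Nondecreasing Optimal Policy in Queue and Channel States}

Lemma~\ref{lemma:surplus} also shows that a packet is not worth sending if the power that it takes costs more than its loss.

\begin{proposition}\label{prop:silent}
If $w\le c_{tr}(h,1)$, then $\theta^*(b,h)=0$ for all $b$.
\end{proposition}

\begin{IEEEproof}
Suppose that $a=\theta^*(b,h)\ge1$. Compare the run of $\theta^*$ from $(b,h)$ with the schedule that takes action $a-1$ first and copies all later actions of that run. It saves $c_{tr}(h,a)-c_{tr}(h,a-1)\ge c_{tr}(h,1)\ge w$ in power. Since $a\le b$, Lemma~\ref{lemma:surplus} applies with $s=0$, and the overflow cost rises by at most $w$. By \eqref{eq:verify}, $a-1$ is optimal in $(b,h)$, contrary to the minimality of $a$.
\end{IEEEproof}

\begin{theorem}\label{theo:channel}
Suppose that
\begin{equation}\label{eq:condition}
w\le c_{tr}(h+1,a)+c_{tr}(h,a+1)-c_{tr}(h,a)-c_{tr}(h+1,a+1)
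\end{equation}
for all $1\le h<K$ and $0\le a<A_m$. Then $\theta^*$ is nondecreasing in both $b$ and $h$.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{theo:queue} gives the monotonicity in $b$. For $a=0$, \eqref{eq:condition} implies $w\le c_{tr}(h,1)-c_{tr}(h+1,1)\le c_{tr}(h,1)$. By Proposition~\ref{prop:silent}, $\theta^*(b,h)=0$ for every $h<K$, which gives the monotonicity in $h$.
\end{IEEEproof}

Theorem~III.10 of \cite{Ding2015} also assumes that the channel transitions are first order stochastically nondecreasing. That assumption is not needed, because \eqref{eq:condition} already confines transmission to the best channel state.

\subsection{Examples}
\label{sec:examples}

We first illustrate the two cases in the proof of \eqref{eq:path}, which does not depend on the actions being optimal. Let $\LB=4$, and let the queues start from $(2,3)$ with actions $(1,0)$. The second run starts from $(3,2)$. After the transmission, the two runs hold $(1,3)$ and $(2,2)$ packets. If one packet arrives and the next actions are $(0,2)$, the second run takes the actions $(1,1)$, and both runs reach $(2,2)$. If two packets arrive instead, the first run loses a packet and reaches $(3,4)$. The second run loses none and reaches $(4,4)$, where its surplus packet can cause at most one later loss.

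We then show why ties must be broken consistently. Let $\beta=0$, $f^{(t)}=\LB\ge2$ for all $t$, and $w=c_{tr}(h,1)$ for some $h$. Then $Q(b,h,a)=w(2^a-1+[b-a]^+)$, so the actions $0$ and $1$ are both optimal whenever $b\ge1$. Selecting $1$ at $b=1$ and $0$ at $b=2$ is optimal but not monotonic.

\section{Conclusion}
\label{sec:conclusion}

We reproved that the optimal transmission policy of the cross-layer adaptive $m$-QAM system rises by zero or one between adjacent queue states. The proof moved one packet between two coupled queues and changed their actions in at most one epoch. This replaced the induction over value iterates, the boundary calculations and the theory of $\LN$-convexity. We also found that the sufficient condition of \cite{Ding2015} for monotonicity in the channel state allows transmission only in the best channel state. Whether a similar coupling yields a less restrictive condition is a question for future work.

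\appendix

We derive \eqref{eq:verify}, because our schedules may depend on the whole history of the arrivals and the channel. Given the history on which $a^{(t)}$ is based, $f^{(t)}$ and $h^{(t+1)}$ have the law used in \eqref{eq:bellman}. Hence $\E[c(\x^{(t)},a^{(t)})]=\E[Q(\x^{(t)},a^{(t)})-\beta V(\x^{(t+1)})]$. All terms are bounded, so we can multiply by $\beta^t$ and sum over $t$ to get
\[
\E[C]=Q(\x^{(0)},a^{(0)})+\sum_{t\ge1}\beta^t\,\E\big[Q(\x^{(t)},a^{(t)})-V(\x^{(t)})\big].
\]
Every term of the series is nonnegative, and it is zero when $a^{(t)}=\theta^*(\x^{(t)})$.

\end{document}
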